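\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand\R{\mathbb R}
\renewcommand\t{\mathbf{t}}
\newcommand\x{\mathbf{x}}
\newcommand\y{\mathbf{y}}
\newcommand\z{\mathbf{z}}
\DeclareMathOperator\ev{ev}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{df}[prop]{Definition}
\newtheorem{rem}[prop]{Remark}
\newtheorem{ex}[prop]{Example}

\title[Determinantal formulas for Gaussian quadrature rules]{A short proof of two determinantal formulas for Gaussian quadrature rules of even degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\mu$ be a measure on the real line that is non-degenerate in degree $d\geq1$. Blekherman, Kummer, Riener, Schweighofer and Vinzant showed that the pairs of real nodes of its minimal quadrature rules of degree $2d$, with a node at infinity allowed, are the zeros of an essentially unique polynomial of degree $2d$. They found a bilinear and a linear determinantal representation of this polynomial. We give a short, self-contained proof of their theorem. The bilinear representation comes from a Vandermonde factorization, and the linear one reduces to it by a block row and column operation and a Schur complement.
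\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

A quadrature rule replaces integration against a positive Borel measure $\mu$ on $\R$ by a finite weighted sum of evaluations. One asks that the two agree on polynomials up to a given degree, and that as few evaluations as possible be used. The question is then how to compute the evaluation points from the moments
\[ m_k \ = \ \int \t^k\,d\mu. \]

Let $\R[\t]_{\leq k}$ be the space of real polynomials in $\t$ of degree at most $k$. For $f$ in this space, put $\ev^k_r(f)=f(r)$ if $r\in\R$, and let $\ev^k_\infty(f)$ be the coefficient of $\t^k$ in $f$.

\begin{df}
Let the moments of $\mu$ be finite up to degree $D$. A \textbf{quadrature rule} of degree $D$ consists of a finite set $N\subset\R\cup\{\infty\}$ of \textbf{nodes} and weights $w_r>0$ such that
\begin{equation}\label{eq:rule}
\int f\,d\mu \ = \ \sum_{r\in N}w_r\ev^D_r(f)\qquad\text{for all } f\in\R[\t]_{\leq D}.
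\end{equation}
It is \textbf{Gaussian} if no rule of degree $D$ has fewer nodes.
\end{df}

\begin{df}
The measure $\mu$ is \textbf{non-degenerate} in degree $d$ if $m_0,\dots,m_{2d}$ are finite and each nonnegative $f\neq0$ in $\R[\t]_{\leq 2d}$ has positive integral. The Hankel matrix $M_d=(m_{i+j})_{0\leq i,j\leq d}$ is then positive definite, and so is the first of the $d\times d$ matrices
\[
M=(m_{i+j})_{0\leq i,j<d},\qquad M'=(m_{i+j+1})_{0\leq i,j<d},\qquad M''=(m_{i+j+2})_{0\leq i,j<d}.
\]
\end{df}

For such a measure, the nodes of the classical Gauss rule of degree $2d-1$ are the roots of $\det(\x M-M')$, see \cite[(2.2.9)]{sze}. In degree $2d$ one node can be chosen freely. Blekherman, Kummer, Riener, Schweighofer and Vinzant expressed the remaining nodes as generalized eigenvalues by means of the following theorem. Here $e_1,\dots,e_d$ is the standard basis of $\R^d$.

\begin{thm}[{\cite[Theorem 4]{bkrsv}}]\label{thm:main}
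Suppose that $\mu$ is non-degenerate in degree $d\geq1$. Up to a scalar, exactly one polynomial $F\in\R[\x,\y]$ of total degree $2d$ has as its real zero set the pairs $(x,y)\in\R^2$ of distinct nodes of a common Gaussian rule of degree $2d$. Suitably scaled, it satisfies
\begin{itemize}
\item[(a)] $F=\det\bigl(\x\y M-(\x+\y)M'+M''\bigr)$, and
\item[(b)] $(\x-\y)F=c\cdot\det\mathcal M$, where $c=(-1)^d\det(M_d)/\det(M)^2$ and
\[
\mathcal M \ = \ \begin{pmatrix}
\frac{\det M}{\det M_d}(\x-\y)&e_d^T&e_d^T\\
e_d&\x M-M'&0\\
e_d&0&-\y M+M'
\end{pmatrix}.
\]
\end{itemize}
A Gaussian rule of degree $2d$ with a node $y\in\R$ has only real nodes if and only if $\det(yM-M')\neq0$.
\end{thm}

The original proof treats the two directions of (a) separately, by a kernel vector and by the facets of a simplicial cone. Its longest part is (b). There, four lemmas \cite[Lemmas 9--12]{bkrsv} lead from quadrature rules to a kernel vector of $\mathcal M$ on a Zariski-dense part of the curve $(\x-\y)F=0$, and from there to the identity by the Nullstellensatz.

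Two other routes to the description of the nodes are available. Nailwal and Zalar \cite[Remark 3.3]{nz} obtain it from the solution of the truncated moment problem \cite{cf}; see \cite{zz} for matrix-valued measures. Alternatively, the determinant in (a) is a multiple of the Christoffel--Darboux kernel (\cite[Theorem 1]{ck}, \cite[(2.1)]{kra}), whose zeros are known to be quadrature nodes \cite[Section 6]{sim}. We know of no proof of (b) other than the original one.

The proof below uses none of these results. It rests on two observations. First, any Gaussian rule with node $y$ diagonalizes the matrix in (a). This factors $F(\x,y)$ completely, and the factorization gives both directions of (a), the criterion for a node at infinity and, after one division with remainder, the uniqueness of $F$. Second, (b) is a matrix identity that does not involve quadrature rules or positivity. It holds because $M''-M'M^{-1}M'$ has a single nonzero entry.

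The tools are classical, and our contribution is the way they are applied to Theorem~\ref{thm:main}. Lemma~\ref{lem:exist} is the construction of rules from quasi-orthogonal polynomials, which goes back to M.~Riesz (see \cite[Chapter 1]{akh}, \cite[Chapter 9]{sch}); its positivity argument for real simple roots is also used in \cite{bkrsv}. Vandermonde factorization is a standard method for Hankel pencils \cite{bgl}; for a version with a node at infinity see \cite{qs}. The shift relation behind Lemma~\ref{lem:rankone} appears, in terms of a companion matrix, in \cite[Remark 3.3]{nz}.

Section~\ref{sec:bilinear} proves everything except (b), and Section~\ref{sec:linear}, which is independent of it, proves (b). In both, $\mu$ is non-degenerate in degree $d\geq1$ and $F$ is \emph{defined} by the formula in (a). Section~\ref{sec:more} comments on rules with several prescribed nodes.

\section{The Bilinear Determinantal Representation}\label{sec:bilinear}

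Define $v_k(r)\in\R^{k+1}$ by $v_k(r)=(1,r,\dots,r^k)^T$ for $r\in\R$ and $v_k(\infty)=(0,\dots,0,1)^T$. By Vandermonde's determinant, any $k+1$ of these vectors are linearly independent. (If $v_k(\infty)$ is among them, first expand along that column.) Suppose that \eqref{eq:rule} holds with real weights of any sign. Applying it to each entry gives, for $2k\leq D$ and $u\in\R[\t]_{\leq D-2k}$,
\begin{equation}\label{eq:vdm}
\left(\int u\,\t^{i+j}\,d\mu\right)_{0\leq i,j\leq k} \ = \ \sum_{r\in N}w_r\ev_r^{D-2k}(u)\;v_k(r)v_k(r)^T .
\end{equation}
For the rest of this section, all rules have degree $D=2d$.

\begin{lem}\label{lem:exist}
Gaussian rules have $d+1$ nodes, and every $y\in\R$ is a node of one.
\end{lem}

\begin{proof}
Since $\R[\t]_{\leq d+1}$ has dimension $d+2$, it contains some $g\neq0$ with
\[
g(y)=0\qquad\text{and}\qquad\int gq\,d\mu=0\quad\text{for all } q\in\R[\t]_{\leq d-1}.
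\]
We cannot have $g=sq$ with $s$ a nonnegative polynomial and $q\in\R[\t]_{\leq d-1}$, because $gq=sq^2$ would have positive integral. Taking $s=1$ shows that $\deg g\geq d$. Taking $s=(\t-a)(\t-\bar a)$ shows that $g$ has no non-real or multiple root $a$. Let $N$ be the set of roots of $g$, together with $\infty$ if $\deg g=d$. Then $y\in N$ and $|N|=d+1$.

If $f\in\R[\t]_{\leq 2d}$ satisfies $\ev^{2d}_r(f)=0$ for all $r\in N$, then $f=gq$ with $\deg q\leq d-1$, so $\int f\,d\mu=0$. Hence integration is a linear combination of these functionals, that is, \eqref{eq:rule} holds with real weights. Now \eqref{eq:vdm} with $k=d$ and $u=1$ reads
\[ M_d \ = \ \sum_{r\in N}w_r\,v_d(r)v_d(r)^T. \]
So the positive definite matrix $M_d$ is congruent to $\operatorname{diag}(w_r)$, and the weights are positive. The same formula shows that every rule has at least $\operatorname{rank}M_d=d+1$ nodes.
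\end{proof}

\begin{lem}\label{lem:product}
If $y$ is a real node of a Gaussian rule with node set $N$, then for some real $\gamma\neq0$,
\[ F(\x,y) \ = \ \gamma\prod_{r\in N\setminus\{y,\infty\}}(\x-r). \]
\end{lem}

\begin{proof}
For $x\in\R$, take $k=d-1$ and $u=(\t-x)(\t-y)$ in \eqref{eq:vdm}. The left side is $xyM-(x+y)M'+M''$. On the right the term $r=y$ vanishes, and the other $d$ vectors $v_{d-1}(r)$ are the columns of an invertible matrix $V$. Therefore
\begin{equation}\label{eq:product}
F(x,y) \ = \ \det(V)^2\prod_{r\in N\setminus\{y\}}w_r\ev^2_r(u),
\end{equation}
where $\ev^2_r(u)=(r-x)(r-y)$ for real $r$ and $\ev^2_\infty(u)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, except for (b)]
By Lemma~\ref{lem:exist}, each $y\in\R$ lies in the node set $N$ of a Gaussian rule. By Lemma~\ref{lem:product}, for every such $N$ the roots of $F(\x,y)$ are simple and form the set $N\setminus\{y,\infty\}$. So $F$ has the required real zeros. The coefficient of $\x^d$ in $F$ is $\det(\y M-M')$, and thus
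\[
\infty\notin N\quad\Longleftrightarrow\quad\deg F(\x,y)=d\quad\Longleftrightarrow\quad\det(yM-M')\neq0 .
\]
This coefficient has degree $d$ in $\y$, as $\det M\neq0$. Since $F$ has degree at most $d$ in each variable, its total degree is $2d$.

For uniqueness, let $G\in\R[\x,\y]$ have total degree at most $2d$ and vanish at the real zeros of $F$. Write $G=QF+R$ in $\R(\y)[\x]$ with $\deg_\x R<d$. For all but finitely many $y\in\R$, we may substitute $\y=y$ and $F(\x,y)$ has $d$ distinct real roots. These are roots of $R(\x,y)$, so $R=0$. Hence the denominator of $G/F$, in lowest terms, does not involve $\x$. Because $F$ is symmetric, the same argument shows that it does not involve $\y$. Thus $G/F$ is a polynomial, and by degrees it is constant.
\end{proof}

\begin{ex}[Normal distribution, $d=3$]\label{ex:normal}
As in \cite[Example 8]{bkrsv}, let $(m_0,\dots,m_6)=(1,0,1,0,3,0,15)$. The Gaussian rule through $y=0$ has nodes $0,\sqrt3,-\sqrt3,\infty$ and weights $\frac23,\frac16,\frac16,6$. Here $\det(V)^2=12$, and \eqref{eq:product} becomes
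\[
\det\begin{pmatrix}1&-x&3\\-x&3&-3x\\3&-3x&15\end{pmatrix}
\ = \ 12\cdot\frac{3-\sqrt3\,x}{6}\cdot\frac{3+\sqrt3\,x}{6}\cdot6 \ = \ 6(3-x^2).
\]
The node at infinity contributes a constant factor, which is why the degree drops.
\hfill$\diamond$
\end{ex}

\section{The Linear Determinantal Representation}\label{sec:linear}

Put $h=\det(M_d)/\det(M)$. We use Schur's formula twice: for an invertible block $P$,
\[
\det\begin{pmatrix}P&B\\B^T&C\end{pmatrix} \ = \ \det(P)\det(C-B^TP^{-1}B).
\]

\begin{lem}\label{lem:rankone}
We have $M''-M'M^{-1}M'=h\,e_de_d^T$.
\end{lem}

\begin{proof}
For $j<d$, the Hankel structure gives $M'e_j=Me_{j+1}$ and $M''e_j=M'e_{j+1}$. So the left side annihilates $e_1,\dots,e_{d-1}$. Being symmetric, it vanishes outside its last diagonal entry. That entry is $m_{2d}-b^TM^{-1}b$ with $b=M'e_d$, and it equals $h$ by Schur's formula for $M_d=\left(\begin{smallmatrix}M&b\\b^T&m_{2d}\end{smallmatrix}\right)$.
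\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\z=\x-\y$ and $A=\y M-M'$. By Lemma~\ref{lem:rankone},
\begin{equation}\label{eq:expand}
\begin{aligned}
\z A+AM^{-1}A+h\,e_de_d^T \ &= \ (\x-\y)(\y M-M')+\y^2M-2\y M'+M''\\
&= \ \x\y M-(\x+\y)M'+M''.
\end{aligned}
\end{equation}
In $\mathcal M$, subtract the third block row from the second, and then the third block column from the second. This gives
\[
\det\mathcal M \ = \
\det\begin{pmatrix}\z/h&e_d^T&e_d^T\\e_d&\z M+A&0\\e_d&0&-A\end{pmatrix}
\ = \
\det\left(\begin{array}{cc|c}\z/h&0&e_d^T\\0&\z M&A\\\hline e_d&A&-A\end{array}\right).
\]
By Schur's formula over $\R(\x,\y)$ and \eqref{eq:expand},
\[
\det\mathcal M \ = \ \frac{\z^{d+1}\det M}{h}\,\det\left(-A-\frac{h\,e_de_d^T+AM^{-1}A}{\z}\right)
\ = \ \frac{(-1)^d\det M}{h}\,\z F \ = \ \frac{\z F}{c}.\qedhere
\]
\end{proof}

\begin{rem}
Only $\det M\neq0$ and $\det M_d\neq0$ were used. So (b), with $F$ defined by (a), holds for any elements $m_0,\dots,m_{2d}$ of any field that satisfy these two conditions.
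\end{rem}

\section{Rules with More Prescribed Nodes}\label{sec:more}

This section is not needed for Theorem~\ref{thm:main}. It records that the factorization in Lemma~\ref{lem:product} persists when several nodes are fixed, provided that a suitable rule exists.

\begin{prop}\label{prop:more}
Let $n,\ell\geq1$. Suppose that $\mu$ has a quadrature rule of degree $n+2\ell$ whose node set $N$ has exactly $n+\ell$ elements, and let $X\subset N\cap\R$ have $n-1$ elements. Then there is a real $\gamma\neq0$ such that, for all $x\in\R$,
\[
\det\left(\int\t^{i+j}(\t-x)\prod_{a\in X}(\t-a)\,d\mu\right)_{0\leq i,j\leq\ell}
\ = \ \gamma\prod_{r\in N\setminus(X\cup\{\infty\})}(x-r).
\]
\end{prop}

\begin{proof}
Take $k=\ell$ and $u=(\t-x)\prod_{a\in X}(\t-a)$ in \eqref{eq:vdm}. The terms with $r\in X$ vanish and $\ell+1$ terms remain. As in \eqref{eq:product}, the determinant is a positive constant times $\prod_{r\in N\setminus X}\ev^n_r(u)$. The factor for a real $r$ is $(r-x)\prod_{a\in X}(r-a)$, and the factor for $\infty$ is $1$.
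\end{proof}

That this determinant vanishes at the remaining real nodes is \cite[Proposition 17]{bkrsv}. For rules with only real nodes, the factorization can also be read from the proof of \cite[Theorem 3.1]{nz}. The step that does not extend is Lemma~\ref{lem:exist}: with two prescribed nodes such a rule may not exist \cite[Example 18]{bkrsv}. Criteria for its existence are given in \cite{nz}.

\end{document}
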